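# Gradient Exponents: Matching Bounds for Gaussian Initialization of Lattice CZ Circuits in Large-Scale VQE

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian initialization is a standard way to keep a variational quantum eigensolver (VQE) out of a barren plateau. Peng et al. analyzed a depth-$L$ hardware-efficient circuit with angle variance $\gamma^2$ and a final layer of random single-qubit gates. They showed that an $S$-local term contributes at least of order $\gamma^2 3^{-S}(1-\gamma^2)^{2LS}$ to each mean squared partial derivative on its support.

We determine this contribution up to constant factors in the exponent, for periodic CZ layers on lattices of any fixed dimension. The result covers every support, every depth and every $0<\gamma\le1$. The prefactor $\gamma^2$ disappears. With $T=\lceil L\gamma^2\rceil$, the exponent in one dimension is the size of the $T$-neighborhood of the support. In higher dimensions it is the sum of the covering numbers of the support up to radius $T$, capped at the qubit count. For intervals and cubes this replaces $ST$ by at most $S+T$.

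We also determine the decay with distance from the support, for parameters deep enough in the circuit. For such parameters the lower bound holds without the random layer whenever the terms have bounded range or connected supports.

## 1 Introduction

A VQE minimizes an energy over the angles of a parameterized circuit. Random angles often produce exponentially small gradients, known as barren plateaus (BPs) [2]. Small Gaussian angles are a common remedy [3].

In their work on TITAN, Peng et al. extended this remedy to general local observables $O=\sum_{\boldsymbol i}\alpha_{\boldsymbol i}P_{\boldsymbol i}$ by appending random single-qubit gates. Their main theorem [1, Theorem 1; formal version in Appendix C] states that, for $S$-local $O$ and a parameter on qubit $n$,

$$\mathbb E\Big(\frac{\partial f}{\partial\theta^{m,n}}\Big)^2\ \ge\ \frac23\,\gamma^2\,3^{-S}(1-\gamma^2)^{2LS}\sum_{\boldsymbol i:\,i_n\ne0}\alpha_{\boldsymbol i}^2 .\tag{1}$$

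Three features limit this bound:

- It is at best of order $1/L$.
- Locality and depth multiply in the exponent.
- It gives no upper bound and ignores terms that miss qubit $n$, so it cannot tell which parameters are inactive.

We therefore ask for the true size of each partial derivative.

Our first contribution, Theorem 1, gives matching upper and lower exponents for periodic CZ layers on lattices. They match for all parameters on the support of a term, and for all sufficiently deep parameters elsewhere. Our second contribution, Theorem 2, obtains the same lower bound for sufficiently deep parameters without the random layer, under an isolation condition on the supports.

## 2 Background and Related Works

**Circuit.** As in [1], let

$$V(\boldsymbol\theta)=U\prod_{i=1}^L \mathrm{CZ}_i\,\mathrm{RY}_i(\boldsymbol\theta^{2i-1})\,\mathrm{RX}_i(\boldsymbol\theta^{2i}),\qquad U=\bigotimes_{n=1}^N U_n,\qquad f=\langle0|V^\dagger OV|0\rangle .$$

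Rotations have the form $e^{-i\theta\sigma/2}$. The angles are independent $\mathcal N(0,\gamma^2)$ variables with $0<\gamma\le1$. Layer 1 is next to the measurement.

We fix one parameter $\theta^{m,n}$, on qubit $n$ in layer $j=\lceil m/2\rceil$, and write $\partial f$ for the derivative with respect to it. For a nonempty set $A$ of qubits, $\omega_A$ is the sum of $\alpha_{\boldsymbol i}^2$ over the terms with support exactly $A$.

**Lattice.** The qubits are the sites of a connected graph $\mathcal G$ with $N\ge2$ vertices and maximum degree $\Delta$. Let $B(v,r)$ be the ball of radius $r$ around $v$, and let $A^{+r}=\bigcup_{v\in A}B(v,r)$. We use two hypotheses.

- **(H1)** The CZ layers have period $q$. They act only on edges of $\mathcal G$, and each edge occurs exactly once in $\mathrm{CZ}_1,\dots,\mathrm{CZ}_q$.
- **(H2)** For some $D\ge1$ and $K$, we have $K^{-1}\min\{r^D,N\}\le|B(v,r)|\le Kr^D$ for all $v$ and all $r\ge1$.

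Identical layers and brickwork layers satisfy (H1). Chains, rings, and grids or tori with equal sides satisfy (H2). Note that (H2) gives $\Delta\le K$.

### 2.1 (i) Small-Angle Initialization

**Gaussian and reduced-domain schemes.** Zhang et al. [3] proved inverse-polynomial gradient bounds for local Pauli observables at variance of order $1/(LS)$. Wang et al. [4] treated uniform angles of width $O(L^{-1/2})$. Shi and Shang [5] obtained a constant gradient norm for Pauli terms of any weight, using observable-dependent Gaussian mixtures of variance $1/(2LS)$.

**Patches and shifted distributions.** Park, Kang and Huh [6] proved constant gradients in special parameter regimes. Mhiri et al. [7] gave general variance bounds on small patches around points with curvature. Kulshrestha et al. [8] constructed exponentially many BP-free initializations.

**Take-away.** These guarantees are sufficient conditions. They do not determine the joint dependence on support, depth and variance.

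### 2.2 (ii) Fully Random Circuits

Cerezo et al. [9] and Letcher et al. [11] bounded gradients for local 2-designs and for uniform angles, respectively.

The closest work to ours is by Napp [10], whose entangling gates are independent 2-designs. He proved a lower bound in terms of the number of gates crossing the boundary of the support. For contiguous supports in one dimension, he obtained upper and lower exponents that are additive in depth and locality. For general architectures, he derived exponential decay at depth $\Omega(N)$ or weight at least $N/2$. Our confinement strategy in Section 5 is a small-angle counterpart of his boundary bound.

**Take-away.** These analyses rely on strong randomization in each layer, which is absent when $\gamma$ is small.

### 2.3 (iii) Tools Taken from Earlier Work

Pauli-path expansions [11, 13] and Markov chains on Pauli strings [12] are standard. The picture of a spacetime interface comes from the study of operator spreading [14]. We also use canonical paths [17], Peierls' contour method with Timár's cycle-space argument [15], and the commutation argument of Anshu, Arad and Vidick [16]. We prove the versions that we need.

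## 3 The Gradient Exponent

Let $T=\lceil L\gamma^2\rceil$, and let $\mathrm{cov}(A,r)$ be the least number of balls of radius $r$ that cover $A$. With $d=\mathrm{dist}(n,A)$, define

$$\mathcal I(A)=\sum_{r=0}^{T}\mathrm{cov}(A,r),\qquad 
\Phi(A)=\begin{cases}|A^{+T}|,&D=1,\\ \min\{N,\mathcal I(A)\},&D>1,\end{cases}\qquad 
\Xi(A)=d\log\Big(2+\frac{d}{\lceil j\gamma^2\rceil}\Big).$$

We always have $\min\{T,N\}\le\Phi(A)\le N$, and $\Xi(A)=0$ if $n\in A$.

**Theorem 1** (Gradient Exponent). *Assume (H1) and (H2), and let the $U_n$ be independent unitary 2-designs. Fix $\eta\in(0,1]$. For every observable $O$,*

$$\mathbb E_{U,\boldsymbol\theta}(\partial f)^2=\sum_{A\ne\emptyset}\omega_A\,g(A),\tag{2}$$

*where $g(A)$ does not depend on $O$. There are constants $c,C,j_0>0$, depending only on $K,D,q,\eta$, such that:*

*(a) $g(A)\ge e^{-C(\Phi(A)+\Xi(A))}$ whenever $n\in A$, and also whenever*

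$$j\ge\max\{\eta/\gamma^2,\ j_0(d+1)\};\tag{3}$$

*(b) $g(A)\le e^{-c(\Phi(A)+\Xi(A))}$ for every $A$ and every parameter.*

Some depth condition is necessary off the support, because Lemma 3 below gives $g(A)=0$ for $d>j+2$.

The table lists $\Phi$ up to constants for supports of $S$ sites. Each entry is to be capped at $N$. The exponent in (1) is at least of order $ST$ in every row.

| Support | $\Phi$ |
|---|---|
| Interval in a chain or ring | $S+T$ |
| Cube in a grid, $D\ge2$ | $S+T$ |
| Straight segment in a grid, $D\ge2$ | $S\log(1+\min\{S,T\})+T$ |
| Sites pairwise more than $2T$ apart | $ST$ |

For example, take $\gamma^2=(\log N)/L\le1$ and an interval or cube of $\Theta(\log N)$ sites containing $n$. Then $g(A)=N^{-\Theta(1)}$ regardless of $L$, whereas (1) gives only $N^{-\Omega(\log N)}$.

To remove the random layer, call $A$ *$\rho$-isolated* if no $A'\ne A$ with $\omega_{A'}>0$ satisfies $A'\cap A^{+\rho}=A$. Every support of $O$ is $\rho$-isolated in each of these cases:

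- all supports have diameter at most $\rho$;
- all supports are connected, with $\rho=1$;
- no support contains another, with $\rho=0$.

**Theorem 2** (Plain Gaussian Initialization). *Assume (H1) and (H2). Let $U$ be any fixed product of single-qubit unitaries, for example the identity. With constants that may also depend on $\rho$,*

$$\sum_{\substack{A\ \rho\text{-isolated}\\ \text{satisfying (3)}}}\omega_A\,e^{-C(\Phi(A)+\Xi(A))}\ \le\ \mathbb E_{\boldsymbol\theta}(\partial f)^2\ \le\ \Big(\sum_{A\ne\emptyset}\sqrt{3^{|A|}\,\omega_A\,e^{-c(\Phi(A)+\Xi(A))}}\Big)^2 .$$

For the isotropic Heisenberg chain studied in [1] and $j\ge\max\{\eta/\gamma^2,j_0\}$, both sides are $e^{-\Theta(\min\{T,N\})}$ up to constant factors.

In the original regime $\gamma^2=\Theta(1/L)$, the gain of a factor $L$ over (1) also holds with explicit constants and without (H1) or (H2).

**Proposition 3.** *Let $O$ be $S$-local, and let the $U_n$ be independent 2-designs. Let the CZ layers be arbitrary, with qubit $n$ having at most $\Delta$ distinct CZ partners overall. Then*

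$$\mathbb E_{U,\boldsymbol\theta}(\partial f)^2\ge3^{-S}(1-\gamma^2)^{2L(S+\Delta)}\sum_{A\ni n}\omega_A.$$

## 4 Details of the Pauli Process

**Generators.** Put $W_i=\mathrm{CZ}_1\cdots\mathrm{CZ}_i$. Then

$$V=U\Big(\prod_{i=1}^L W_i\,\mathrm{RY}_i\,\mathrm{RX}_i\,W_i^\dagger\Big)W_L,\qquad W_L|0\rangle=|0\rangle .$$

So the circuit is a sequence of Pauli rotations, which we call *gates* and order starting from the measurement. A gate $x$ *based at* site $v$ has a generator $G_x$ equal to $X_v$ or $Y_v$ times $Z$ on some neighbors of $v$. Two generators can anticommute only if they are based at the same site, or at adjacent sites in different layers.

Under (H1), the generators repeat in *blocks* of $2q$ layers. Layer $2q$ of each block supplies the *bare* generators $X_v,Y_v$. Layer $q$ supplies the *dressed* generators, which have $Z$ on every neighbor of $v$.

**Coins.** Pauli strings are taken modulo phase. A site is *occupied* if its letter is not $I$. A string is *diagonal* if all its letters are $I$ or $Z$.

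Let $\pi_x(P)=G_xP$ if $G_x$ and $P$ anticommute, and $\pi_x(P)=P$ otherwise. Each $\pi_x$ is an involution that preserves products and commutation relations. If $G_x$ and $G_y$ commute, so do $\pi_x$ and $\pi_y$. Set

$$p=\mathbb E\sin^2\theta=\tfrac12(1-e^{-2\gamma^2}),\qquad \gamma^2/3\le p\le\min\{\gamma^2,\tfrac12\}.$$

Call the differentiated gate *marked* and denote it by $*$. Let the gates *fire* independently, with probability $p$ if unmarked and $1-p$ if marked. Starting from $P$, apply $\pi_x$ at each gate $x$ that fires. A firing that changes the string is a *jump*.

The run *succeeds* if the string arriving at $*$ anticommutes with $G_*$ and the final string is diagonal.

**Lemma 1** (Paths). *Let $f_P$ be the loss for $O=P$ and $U=I$. Then $\partial f_P=\sum_J\phi_{P,J}$, where $J$ ranges over the jump sets of successful runs from $P$, and*

$$\mathbb E\,\phi_{P,J}^2=\Pr\nolimits_P[\text{the jump set is }J],\qquad \mathbb E\,\phi_{P,J}\,\phi_{P',J'}=0\quad(J\ne J').$$

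*Consequently (2) holds with $g(A)=3^{-|A|}\sum_{\operatorname{supp}P=A}\Pr_P[\text{success}]$.*

*Proof.* Conjugation by a gate fixes a commuting string. It sends an anticommuting string $Q$ to $\cos\theta_x\,Q+\sin\theta_x\,iG_xQ$. Expand at every gate, keep the diagonal final strings, and differentiate.

The term $\phi_{P,J}$ is a signed product with one factor for each anticommuting gate along the path. The factor is $\sin\theta_x$ for $x\in J$ and $\cos\theta_x$ otherwise, with sine and cosine exchanged at $*$. This gives the first identity. The product is odd in the angles indexed by $J\triangle\{*\}$ and even in all others, which gives the second.

Finally, the single-qubit 2-design identity [1, Appendix C, Lemma 1] gives, for traceless $O$,

$$\mathbb E_U(U^\dagger OU)^{\otimes2}=\sum_A\omega_A3^{-|A|}\sum_{\operatorname{supp}P=A}P\otimes P.$$

The identity component of $O$ does not affect $\partial f$, so (2) follows. □

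Call a string *ready* if it is diagonal off $n$ and its letter at $n$ is the one in $\{X,Y\}$ that differs from the letter of $G_*$. A ready string anticommutes with $G_*$, and its product with $G_*$ is diagonal.

*Proof of Proposition 3.* For $A\ni n$, start from the ready string with support $A$. Suppose that $*$ fires and that no other gate based in $A$ or at a CZ partner of $n$ fires. Every remaining generator commutes with the initial string and with $G_*$, so the run succeeds. This event has probability at least $(1-p)^{2L(S+\Delta)}$. Apply Lemma 1. □

A *word* is a sequence of bare or dressed generators, acting on strings through the maps $\pi$.

**Lemma 2** (Local Moves). *Suppose two strings agree outside $B(v,1)$, and their weights inside $B(v,1)$ are positive and of equal parity. Then one is mapped to the other by a word of length at most $C(\Delta)$ whose generators are supported in $B(v,1)$.*

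*Proof.* Bare generators can relabel any nonidentity letter as any other, so only the occupied set $F\subseteq B(v,1)$ matters.

Choose $F_1\subseteq F$ of odd size. Relabel so that, within $F$, the string differs from a dressed generator based at $v$ exactly on $F_1$. The two anticommute, and applying the generator changes $F$ to $F'=(B(v,1)\setminus F)\cup F_1$. Repeating this with an odd set $F_2\subseteq F'$ gives $(F\setminus F_1)\cup F_2$.

Thus we can move one letter to an empty site, replace three letters by one, or replace one by three. These operations connect all nonempty sets of equal parity in boundedly many steps. □

A *chain of length $\ell$* is a self-avoiding path in $\mathcal G$ with $\ell$ edges whose successive sites have firing gates in strictly increasing layers. A *time* is a position between consecutive gates, or an end of the circuit.

**Lemma 3** (Light Cone). *Let $\ell\ge1$.*

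*(a) A fixed path of length $\ell$ is a chain within $w$ given layers with probability at most $(2epw/\ell)^\ell$.*

*(b) If $u$ is occupied at one time and $B(u,\ell+1)$ is empty at an earlier or later time, then $B(u,\ell+1)$ contains a chain of length $\ell$ between these times.*

*Proof.* (a) The path has at least $\ell$ sites other than $n$. A union bound over the firing layers of $\ell$ such sites gives $\binom w\ell(2p)^\ell$.

(b) Take a single-site Pauli at $u$ that anticommutes with the string. Evolve it to the other time with the same firings. Anticommutation is preserved, so its support must leave $B(u,\ell+1)$. It therefore jumps at a gate based at distance at least $\ell+1$ from $u$.

The generator of each of its jumps anticommutes with the single-site Pauli or with the generator of a preceding jump. Tracing back gives a sequence of firing gates that starts in $B(u,1)$, ends at distance at least $\ell+1$, and has consecutive generators anticommuting. Each change of site in this sequence follows an edge and changes the layer. Erase loops and keep the first $\ell$ edges. If the evolution ran backward, reverse the path. □

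## 5 Proof for Theorem 1(a)

We prepare two lemmas. The first prices the event that the firings carry out a prescribed word, and the second chooses the words. Both use only (H1) and the degree bound.

A *round* is a set of bare or dressed generators based at distinct, pairwise nonadjacent sites.

**Lemma 4** (Control). *Consider a word of $h$ rounds and $k$ generators, all based in a set $B_0$. Let $B\supseteq B_0^{+1}$. Fix $w\ge h\ge1$ consecutive blocks that do not contain $*$. With probability at least*

$$\Big(\frac{pw}{2h}\Big)^k(1-p)^{4qw|B|},\tag{4}$$

*the gates that fire in $B$ are exactly those of the word, with the rounds in order. On this event the final letters on $B_0$ are those produced by the word. If $B$ also contains the 1-neighborhood of the initial support, the entire evolution is that of the word.*

*Proof.* Allot $\lfloor w/h\rfloor$ blocks to each round. Each generator then has at least $w/(2h)$ possible positions, and there are $4qw|B|$ gates based in $B$. Summing over these disjoint firing patterns gives (4).

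A generator based outside $B$ commutes with those of the word, so its action can be postponed to the end. It changes no letter on $B_0$. Under the last hypothesis it also commutes with the initial string, so it never acts. □

**Lemma 5** (Steering). *Fix $\eta\in(0,1]$ and an integer $\rho\ge0$. Let $P$ have support $A$, and let $\bar A$ be the union of $A$ and a shortest path from $A$ to $n$. Suppose that (i) $n\in A$ and $P$ is ready, or (ii) condition (3) holds. Then*

$$\Pr\nolimits_P[\text{success}]\ge\exp\Big(-C\big(\min\{\mathcal I(A),|\bar A^{+T}|\}+\Xi(A)\big)\Big).$$

*In case (ii), the bound holds even if we also require a jump based at every site of $A^{+\rho}$. The constants $C,j_0$ depend only on $\Delta,q,\eta,\rho$.*

*Proof.* **Phases and costs.** Let $w=w_0+\lceil\eta/(40q\gamma^2)\rceil$ with a large constant $w_0$, so that $pw=\Theta(1)$. A *phase* consists of two halves of $w$ blocks each. There are $\kappa=O(T)$ complete phases and possibly an incomplete last one. Let phase $k_*$ contain $*$.

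We prescribe firings phase by phase, depending on the current string. The *cost* of a prescription is minus the logarithm of its conditional probability. *Full control* means that the set $B$ in Lemma 4 contains the 1-neighborhood of the current support. By (4), a word with boundedly many rounds costs $O(|B|)$.

Words of bounded length and range, with boundedly many per site, can be run in boundedly many rounds. To do so, color the sites so that equal colors are far apart, and treat one color at a time. We take $w_0$ large enough for all such uses below.

In phase $k_*$ and in the incomplete phase, no unmarked gate may fire in the 1-neighborhood of the support. The marked gate must fire. The cost is proportional to the size of the support. A string that is ready before phase $k_*$ is then diagonal after it.

**The probe.** We track one occupied site, called the *probe*. It starts where the shortest path to $n$ leaves $A$. A *hop* advances the probe to an adjacent site. If that site is empty, we move the letter there by Lemma 2. If it is occupied, we leave the string unchanged.

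In case (i), the probe is already at $n$. In case (ii), taking $j_0\ge40q(w_0+1)$ gives $k_*\ge j/(4qw)\ge5$. The probe then travels to $n$ during phases $2,\dots,k_*-2$. It makes at most $b=\lceil d/(k_*-3)\rceil$ hops in the first half of each, with one generator per round. We have

$$b\le1+10qw/j_0,\qquad b=O\big(1+d/\lceil j\gamma^2\rceil\big).$$

The first bound shows that the hops fit into $w$ blocks when $w_0$ and $j_0$ are large. By the second bound and (4), all hops together add $O(d\log(2+b))=O(\Xi(A))$ to the cost.

**The additional jumps.** In case (ii), phase 1 is used as follows. For each $u\in A^{+\rho}$, hop from a nearest site of $A$ to $u$, apply a bare generator that anticommutes with the letter at $u$, and then run this word backward. Under full control this costs $O(|A|)$, produces all required jumps, and restores $P$.

We give two strategies for the remaining complete, unmarked phases.

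**Strategy 1: coalescence.** Let $F_0=A$, and let $F_{i+1}$ be a maximal subset of $F_i$ with pairwise distances greater than $2^i$. Between steps $2^i-1$ and $2^{i+1}-1$, let each point of $F_i$ walk to a nearest point of $F_{i+1}$ and wait there. Let $A_s$ be the set of positions at step $s$. Then

$$A_0=A,\qquad A_s\subseteq A_{s+1}^{+1},\qquad |A_s|\le\mathrm{cov}(A,\lfloor s/8\rfloor).$$

The last bound holds because a ball of radius $2^{i-2}$ contains at most one point of $F_i$.

Each phase advances $s$ by one. Before $*$, we keep the support inside $A_s^{+1}$ together with the probe. After $*$, we also allow $B(n,1)$.

A hop leaves a letter behind only if the next site was already occupied, and hence in $A_s^{+1}$. So after the hops of a phase, the support lies in $A_s^{+2}\subseteq A_{s+1}^{+3}$, apart from the allowed exceptions.

In the second half of the phase, treat the occupied sites $u$ other than the probe at distance 3 from $A_{s+1}$, and then those at distance 2. Let $v,v'$ be the next two sites on a shortest path from $u$ to $A_{s+1}$.

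- If $v$ or $v'$ is empty, move the letter at $u$ there.
- Otherwise, erase the letters at $u$ and at one of $v,v'$ that is not the probe.

Lemma 2 permits both operations within $B(v,1)$. They restore the invariant and leave the probe occupied. Finally, relabel the string to be ready if the next phase is $k_*$, and diagonal otherwise.

With full control throughout, the run succeeds. Covering numbers are nonincreasing in the radius, so the total cost is

$$O\Big(\sum_{s=0}^{\kappa}|A_s|+\Xi(A)\Big)=O\big(\mathcal I(A)+\Xi(A)\big).$$

**Strategy 2: confinement.** First suppose $k_*\le N+5$. For some $r\in\{1,\dots,T\}$, at most $|\bar A^{+T}|/T$ sites lie at distance exactly $r$ from $\bar A$. Call the sites at distance exactly $r+1$ the *wall*, and forbid firing there in all remaining phases. This costs $O(|\bar A^{+T}|)$.

The string then stays diagonal on the wall and trivial beyond it. Indeed, gates based inside the wall only multiply wall letters by $Z$, and gates based beyond it commute with such a string. The support therefore always has size $O(|\bar A^{+T}|)$.

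Through phase $k_*-2$, we additionally control only the surroundings of the probe. We use Lemma 4 either to perform its hops or, with the empty word, to keep it occupied. These words are based in $\bar A^{+1}$ and so avoid the wall. The cost is $O(k_*+\Xi(A))$, and $k_*=O(\min\{T,N\})=O(|\bar A^{+T}|)$.

In phase $k_*-1$, if it exists, use full control to make the string ready. If $\kappa>k_*$, use full control in phase $\kappa$ to make it diagonal. The run succeeds at total cost $O(|\bar A^{+T}|+\Xi(A))$.

Now suppose $k_*>N+5$. Then $N=O(T)$, so $N=O(|\bar A^{+T}|)$. Use no wall and no early probe. The string is never the identity, so we can start a probe at any occupied site at the beginning of phase $k_*-N-1$. Bring it to $n$ with at most one hop per phase, and finish as before. The cost is $O(N)$. □

*Proof of Theorem 1(a).* Apply Lemma 5 with $\rho=0$ to one string with support $A$, chosen ready if $n\in A$. The factor $3^{-|A|}$ in Lemma 1 is absorbed because $|A|\le\Phi(A)$.

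For $D>1$, use $|\bar A^{+T}|\le N$. For $D=1$, use

$$|\bar A^{+T}|\le|A^{+T}|+\min\{N,K(d+T)\}=O\big(\Phi(A)+\Xi(A)\big).\qquad\square$$

## 6 Proof for Theorem 1(b)

Three lemmas precede the proof. The first two show that keeping a site empty near occupied sites has a fixed cost per unit of effective depth. The third rules out fast propagation at many scales at once.

We work in $\ell^2(\{I,X,Y,Z\}^N)=(\mathbb R^4)^{\otimes N}$. The operator $E_x=(1-\pi_x)/2$ is an orthogonal projection. An unmarked gate has transition operator $M_x=1-2pE_x$. The transition operator of the marked gate is also a contraction.

For a site $v$ and an integer $r\ge1$, let $\Pi_{v,r}$ project onto the set

$$\mathcal M=\{P:\ 1\le\mathrm{dist}(v,\operatorname{supp}P)\le r\}.$$

**Lemma 6** (Hardy Inequality). *There is $C=C(\Delta)$, independent of $r$, such that for all $\psi$,*

$$\|\Pi_{v,r}\psi\|^2\le C\sum_x\|E_x\psi\|^2+C\|(1-\Pi_{v,r})\psi\|^2,$$

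*where $x$ ranges over the gates of one block based in $B(v,r)$.*

*Proof.* Write $\Pi=\Pi_{v,r}$. For each $P\in\mathcal M$, fix a shortest path $u_k,\dots,u_0=v$ from its support to $v$. If $k\ge2$, give $P$ nine *children* by placing arbitrary nonidentity letters at $u_{k-1}$ and $u_{k-2}$. If $k=1$, give it one child by moving the letter at $u_1$ to $v$.

A child in $\mathcal M$ has a unique parent, obtained by erasing its two letters nearest to $v$. A child outside $\mathcal M$ has boundedly many parents, since they agree with it outside $B(v,2)$. Let $\bar\psi(P)$ be the mean of $\psi$ over the children of $P$. Jensen's inequality gives

$$\sum_{P\in\mathcal M}\bar\psi(P)^2\le\tfrac19\|\Pi\psi\|^2+C\|(1-\Pi)\psi\|^2.\tag{5}$$

By Lemma 2, parent and child are joined by a word of bounded length supported in $B(u_{k-1},1)\subseteq B(v,r)$. Any one step $Q\to\pi_xQ$ is used by boundedly many parent–child pairs, because both strings agree with $Q$ beyond distance 2 from the base of $x$. Cauchy–Schwarz along the words gives

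$$\sum_{P\in\mathcal M}\big(\psi(P)-\bar\psi(P)\big)^2\le C\sum_x\|E_x\psi\|^2.\tag{6}$$

Combine (5) and (6) using $\psi^2\le2\bar\psi^2+2(\psi-\bar\psi)^2$, and move $\frac29\|\Pi\psi\|^2$ to the left side. □

**Lemma 7** (Contraction). *Let $M$ be the transition operator of a block without $*$. If the balls $B(v_i,r+2q+2)$, $1\le i\le k$, are disjoint, then*

$$\Big\|\Big(\prod_{i=1}^k\Pi_{v_i,r}\Big)M\Big\|\le e^{-cpk},$$

*where $c>0$ depends only on $\Delta$ and $q$.*

*Proof.* Let $\mathcal C_i$ be the smallest set of gates of the block that contains those based in $B(v_i,r+1)$ and is closed under adding earlier anticommuting gates. Its operators act inside $B(v_i,r+2q+2)$. Let $M_i$ be their ordered product, and write $\Pi_i=\Pi_{v_i,r}$.

The gates outside all $\mathcal C_i$ can be moved to the end of the block, and they commute with every $\Pi_i$. The operators $\Pi_iM_i$ act on disjoint tensor factors. It therefore suffices to prove $\|\Pi_iM_i\|\le e^{-cp}$.

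Number the gates of $\mathcal C_i$ in order. For a vector $\varphi_0$, put $\varphi_x=M_x\varphi_{x-1}$, $e_x=\|E_x\varphi_{x-1}\|$ and $\psi=M_i\varphi_0$. Then

$$\|\varphi_0\|^2-\|\psi\|^2=4p(1-p)\sum_xe_x^2\ge2p\sum_xe_x^2 .\tag{7}$$

We have $\|E_x\varphi_x\|\le e_x$. A later gate $y$ cannot increase the norm of the $E_x$-component if $G_y$ commutes with $G_x$. Otherwise it increases that norm by at most $2pe_y\le e_y$.

Each gate anticommutes with boundedly many others in the block. Hence $\sum_x\|E_x\psi\|^2\le C\sum_xe_x^2$. Lemma 6 and (7) now give

$$\|\Pi_i\psi\|^2\le\frac Cp\big(\|\varphi_0\|^2-\|\psi\|^2\big)+C\big(\|\psi\|^2-\|\Pi_i\psi\|^2\big)\le\frac Cp\big(\|\varphi_0\|^2-\|\Pi_i\psi\|^2\big).$$

Thus $\|\Pi_iM_i\|^2\le(1+p/C)^{-1}$. □

For a constant $\beta\ge1$, an *epoch* consists of $\tau=\lceil\beta/p\rceil$ blocks, so that $\beta\le p\tau\le2\beta$.

**Lemma 8** (Light Cones at All Scales). *Let $\Lambda\ge256$ be an integer, large enough in terms of $K,D,q,\beta$, and put $r_i=\Lambda2^i$. For $i$ in a finite set $\mathcal S$ of nonnegative integers, let $A_i$ be a set of sites with pairwise distances greater than $5r_i$.*

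*Give each pair $(a,i)$ with $a\in A_i$ the weight $2^i$. Call it bad if $B(a,r_i+1)$ contains a chain of length $r_i$ within the first $2^i$ epochs. Let $\Psi$ be the total weight and $\Psi_{\rm bad}$ the weight of the bad pairs. Then $\Pr[\Psi_{\rm bad}\ge\Psi/2]\le2^{-\Psi}$.*

*Proof.* Let *stage* 0 be epoch 1. For $h\ge1$, let stage $h$ consist of epochs $2^{h-1}+1,\dots,2^h$.

For each bad pair, choose a chain witnessing it and cut it into one piece per stage $h\le i$. This loses at most $i\le r_i/4$ edges. Keep the piece with label $(a,i,h)$ if its length satisfies

$$\ell\ge\tfrac{\Lambda}{16}\,2^{(i+h)/2}.\tag{8}$$

The discarded pieces have total length at most $\frac{r_i}{16}\sum_{k\ge0}2^{-k/2}<r_i/4$. So all kept pieces together have length at least $\Lambda\Psi_{\rm bad}/2$.

Within each stage, scan the kept pieces in order of decreasing length. Select a piece if it is vertex-disjoint from those already selected. Assign each kept piece to a selected piece of the same stage that meets it and is at least as long.

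Consider a selected piece of length $\ell$ in stage $h$, and put $y=16\ell/(\Lambda2^h)\ge1$. By (8), the pieces assigned to it have scales $h\le i'\le h+2\log_2y$.

For fixed $i'$, the balls $B(a',r_{i'}+1)$ are at mutual distance at least $r_{i'}$. The selected piece meets at most $1+\ell/r_{i'}$ of them. Each contributes at most one assigned piece, of length at most $\min\{\ell,r_{i'}\}$. The assigned length is thus at most $2\ell$ per scale. Consequently

$$\sum_{\rm selected}\ell\,(1+2\log_2y)\ge\frac{\Lambda\Psi_{\rm bad}}4,\qquad\text{so}\qquad 2^{\Lambda\Psi_{\rm bad}/8}\le\prod_{\rm selected}(\sqrt2\,y)^\ell.\tag{9}$$

By Lemma 3(a), a fixed path of length $\ell$ is a chain in stage $h$ with probability at most $(128eq\beta/(\Lambda y))^\ell$. For a fixed family of paths that are vertex-disjoint within each stage, these events are independent. Also, (8) gives $r_i+1\le2\ell^2$, so each label admits at most $K(2\ell^2)^D\Delta^\ell$ paths of length $\ell$.

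Summing (9) over all possible selected families yields

$$\mathbb E\,2^{\Lambda\Psi_{\rm bad}/8}\le\prod_{(a,i,h)}\Big(1+\sum_{\ell\ge1}K(2\ell^2)^D\Big(\frac{128\sqrt2\,eq\beta\Delta}{\Lambda}\Big)^\ell\Big)\le2^{\Psi}.$$

Here each factor is at most 2 for large $\Lambda$, and the number of labels is $\sum_i(i+1)|A_i|\le\Psi$. Markov's inequality finishes the proof. □

*Proof of Theorem 1(b).* Write $\Phi=\Phi(A)$. We choose constants in the order $\beta$ (large), $\Lambda$ (large), $\varepsilon$ (small).

**Step 1: Reductions.** For fixed firings, the initial strings supported in $A$ that end diagonal form a commuting subgroup. Such a subgroup has at most $2^{|A|}$ elements, so

$$g(A)\le(2/3)^{|A|}.\tag{10}$$

To prove $g(A)\le e^{-c\Phi}$, we may therefore assume $|A|\le\varepsilon\Phi$. Since $g(A)\le2/3$, we may also allow a constant prefactor.

We have $\Phi=O(|A|T)$, so $T$ is large when $\varepsilon$ is small. Thus $\kappa=\lfloor L/(2q\tau)\rfloor-1$ is at least 1, and $T=O(\beta\kappa)$. Fix an initial string $P$ with support $A$. Let $Q$ be the string after epoch $\kappa$, and $|Q|$ its weight. Between one and two epochs remain after that time.

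Choose $\Omega(|Q|)-O(1)$ occupied sites $u$ of $Q$ whose balls $B(u,1)$ are disjoint and avoid $n$. For each, consider the following event on the remaining gates based in $B(u,1)$:

- if $Q_u\in\{X,Y\}$, none fires;
- if $Q_u=Z$, exactly one fires, and it is a bare $X_u$.

These events are independent, and each has probability bounded below in terms of $\beta,q,\Delta$. Any one of them prevents a diagonal final string. Hence $\Pr[\text{success}\mid Q]\le Ce^{-c|Q|}$. It is therefore enough to show

$$\Pr\big[|Q|\le\varepsilon\Phi\big]\le Ce^{-c\Phi}.\tag{11}$$

**Step 2: The contour.** Let $R=\lceil48eq\Delta\beta\rceil$. Choose a maximal set of *centers* with pairwise distances greater than $R$. Assign each site to a nearest center to form *cells* of radius at most $R$.

By (H2) and a packing argument, any ball of radius $20R$ contains a number of centers bounded independently of $\beta$. The constants $C_0,c_0$ below are therefore independent of $\beta$.

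Form a graph with vertices $(v,k)$, where $v$ is a center and $0\le k\le\kappa$. *Vertical* edges join $(v,k)$ to $(v,k+1)$. *Horizontal* edges join $(v,k)$ to $(v',k)$ when $0<\mathrm{dist}(v,v')\le3R$.

The *checkpoints* of an epoch are its block boundaries, including its start and end. Call $(v,k)$ *active* if $k\ge1$ and the cell of $v$ has an occupied site at some checkpoint of epoch $k$.

By Lemma 3(b), each site occupied at a checkpoint is within distance $2q+1\le R$ of a site occupied at the preceding checkpoint. So every component of active vertices contains some $(v,1)$ whose cell meets $A$. For cells that meet $A$, call the edge from $(v,0)$ to $(v,1)$ a *root*.

Let $\mathrm{Ext}$ be the component of inactive vertices that contains the slice $k=0$. The *contour* $\Sigma$ is its edge boundary. Each edge of $\Sigma$ has one active endpoint and one *outer* endpoint in $\mathrm{Ext}$. The contour determines $\mathrm{Ext}$.

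Let $H$ be the union of all cells that are ever active. These are exactly the cells whose column contains a vertical edge of $\Sigma$. Thus $\Sigma$ determines $H$, and

$$\operatorname{supp}Q\subseteq H,\qquad |H|\le KR^D|\Sigma|.\tag{12}$$

Call two edges *linked* if they lie on a common square $(v,k),(v',k),(v',k+1),(v,k+1)$. We claim that every linked component $\Sigma'$ of $\Sigma$ contains a root.

Indeed, $\Sigma'$ meets each square in an even number of edges and has no edge inside slice 0. The squares and the cycles of slice 0 generate the cycle space modulo 2. Hence $\Sigma'$ is the edge boundary of some vertex set. We may take this set disjoint from the connected set $\mathrm{Ext}$. It then contains an active vertex, and therefore that vertex's whole active component. The root of this component lies in $\Sigma'$.

We can now recover $\Sigma$ by starting from the roots and successively asking which linked edges belong to it. This takes at most $|A|+C_0|\Sigma|$ binary questions. Therefore

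$$\#\{\text{possible contours of size }s\}\le2^{|A|+C_0s}.\tag{13}$$

We take $C_0$ large enough also to bound the degree of this graph and the number of centers in a ball of radius $20R$.

**Step 3: The probability of a contour.** Call $(v,k)$ *fast* if $B(v,6R)$ contains a chain of length $R$ during those of the epochs $k-1,k,k+1$ that lie in $\{1,\dots,\kappa\}$. By Lemma 3(a) and the choice of $R$, this has probability at most $K(6R)^D2^{-R}$.

For $k\ge1$, call $(v,k)$ *mixed* if the distance from $v$ to the support lies in $[1,6R]$ at every checkpoint of epoch $k$.

Let $(v,k)$ be an outer endpoint that is not fast. Its active neighbor supplies a site within distance $4R$ of $v$ that is occupied at a checkpoint of one of those epochs. By Lemma 3(b), the support meets $B(v,6R)$ throughout those epochs. If $k\ge1$, the vertex is mixed, because it is inactive. If $k=0$, then $\mathrm{dist}(v,A)\le6R$, which holds for at most $C_0|A|$ centers.

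Fix a contour $\Sigma_0$ of size $s\ge2C_0^2|A|$ and a string $Q_0$. If $\Sigma=\Sigma_0$, at least $s/(2C_0)$ outer endpoints are fast or mixed. We can greedily choose at least $c_0s$ of them, all of one type, so that any two have centers more than $20R$ apart or epochs at least 3 apart. There are at most $2^{s+1}$ choices of this set and its type.

For a fixed fast set, the events are independent.

For a fixed mixed set, insert $\Pi_{v,6R}$ after every block of epoch $k$, for each chosen $(v,k)$. The probability that the set is mixed and $Q=Q_0$ is at most a matrix entry of the resulting operator product. It is therefore at most the norm of that product. Lemma 7 applies to every block except the one containing $*$. Each chosen vertex thus contributes a factor at most $e^{-cp(\tau-1)}\le e^{-c\beta/2}$.

In both cases the probability is at most $\delta^{c_0s}$, where $\delta\to0$ as $\beta\to\infty$. We now fix $\beta$ so large that

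$$\Pr[\Sigma=\Sigma_0,\ Q=Q_0]\le2^{-(C_0+3)s}.\tag{14}$$

**Step 4: The contour is large.** Let $i_*=\lfloor\log_2\kappa\rfloor$. Take $\mathcal S=\{i_*\}$ if $D=1$, and $\mathcal S=\{0,\dots,i_*\}$ if $D>1$. Choose $\Lambda$ as in Lemma 8, with also $\Lambda\ge2R$ and $r_{i_*}\ge T$. A constant $\Lambda$ suffices because $T=O(\beta\kappa)$.

Let $A_i$ be a maximal subset of $A$ with pairwise distances greater than $5r_i$. The balls of radius $5r_i$ around $A_i$ cover $A$. Hence

$$|A^{+T}|\le6K\Lambda\Psi\quad(D=1),\qquad \mathcal I(A)\le5\Lambda(|A|+\Psi)\quad(D>1).$$

For $\varepsilon\le1/(10\Lambda)$, it follows that $\Psi=\Omega(\Phi)$. By Lemma 8, except with probability $2^{-\Psi}$, the pairs that are not bad have weight at least $\Psi/2$. For each such pair $(a,i)$, Lemma 3(b) shows that the support meets $B(a,r_i+1)$ throughout the first $2^i$ epochs. We split these pairs into two classes.

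*Pairs with $B(a,r_i)\not\subseteq H$.* The ball contains a site whose entire column lies in $\mathrm{Ext}$. For each epoch $k$ of stage $i$, walk inside $B(a,r_i+1)$ from this site to a site occupied at a checkpoint of that epoch. The corresponding walk of cells crosses a horizontal edge of $\Sigma$ in slice $k$, with centers within distance $2r_i$ of $a$.

This gives at least $2^{i-1}$ edges. Pairs at different scales use different slices, and pairs at the same scale use disjoint regions. So this class has weight at most $2|\Sigma|$.

*Pairs with $B(a,r_i)\subseteq H$.* If one of them has $r_i^D\ge N$, then $|H|\ge N/K\ge\Phi/K$. Otherwise, (H2) allows at most $K|H|/r_i^D$ such pairs at scale $i$. Their weight is then at most

$$K|H|\sum_{i\in\mathcal S}2^i/r_i^D=O(|H|).$$

The sum is bounded because it has one term when $D=1$ and is a convergent geometric series when $D>1$.

Together with (12), these estimates give a constant $c_1>0$, independent of $\varepsilon$, such that

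$$\Pr\big[|\Sigma|<c_1\Phi\big]\le e^{-c\Phi}.\tag{15}$$

**Step 5: Summation.** Let $s\ge c_1\Phi$. For small $\varepsilon$ we have $s\ge2C_0^2|A|$.

Given a contour of size $s$, the string $Q$ is supported in a known set of at most $KR^Ds$ sites, by (12). For any $0<\lambda<1$, the number of such strings of weight at most $\varepsilon\Phi$ is at most $\lambda^{-\varepsilon s/c_1}(1+3\lambda)^{KR^Ds}$. This is at most $2^s$ if we choose $\lambda$ small and then $\varepsilon$ small.

By (13), (14) and (15),

$$\Pr\big[|Q|\le\varepsilon\Phi\big]\le e^{-c\Phi}+\sum_{s\ge c_1\Phi}2^{(C_0+1)s}\,2^s\,2^{-(C_0+3)s}.$$

This proves (11), and hence $g(A)\le e^{-c\Phi}$.

**Step 6: The distance term.** Success requires an occupied site in $B(n,1)$ just before $*$. For $d\ge4$, Lemma 3(b) then gives a chain of length $d-3$ in $B(n,d)$ within the first $j$ layers. Thus

$$g(A)\le Kd^D\Big(\frac{2e\Delta j\gamma^2}{d-3}\Big)^{d-3}.$$

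If $d\ge C'\lceil j\gamma^2\rceil$ for a large constant $C'$, the right side is at most $e^{-c\,\Xi(A)}$. We then take the geometric mean with $e^{-c\Phi}$. Otherwise $\Xi(A)=O(d)=O(\min\{T,N\})=O(\Phi)$, and it suffices to decrease $c$. □

## 7 Proof for Theorem 2

*Proof.* Conjugation by a product of single-qubit unitaries preserves every $\omega_A$. We may therefore take $U=I$ and write $O=\sum_P\alpha_PP$. Set $\phi_{P,J}=0$ when $J$ is not a successful jump set for $P$. By Lemma 1,

$$\mathbb E_{\boldsymbol\theta}(\partial f)^2=\sum_J\mathbb E\Big(\sum_P\alpha_P\,\phi_{P,J}\Big)^2.\tag{16}$$

Let $P$ have a $\rho$-isolated support $A$. Let $J$ be a successful jump set for $P$ that contains a gate based at every site of $A^{+\rho}$. We claim that no other term $P'$ of $O$ has $J$ as a successful jump set.

Suppose $P'$ does. Both runs multiply by the same generators, so the product of the two strings remains $PP'$ throughout. Both end diagonal, so $PP'$ is diagonal. At each $x\in J$ both strings anticommute with $G_x$, so $PP'$ commutes with $G_x$.

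A diagonal string commutes with $G_x$ only if it is the identity at the base of $x$. Hence $P'$ agrees with $P$ on $A^{+\rho}$. Isolation forces $\operatorname{supp}P'=A$, and then $P'=P$.

So each such $J$ contributes exactly $\alpha_P^2\Pr_P[\text{the jump set is }J]$ to (16), and it does so for only one $P$. All other summands of (16) are nonnegative. The lower bound now follows from case (ii) of Lemma 5 and the estimates at the end of Section 5.

For the upper bound, Cauchy–Schwarz and Lemma 1 give

$$\mathbb E\Big(\sum_{\operatorname{supp}P=A}\alpha_P\,\partial f_P\Big)^2\le\omega_A\,3^{|A|}g(A).$$

Apply Minkowski's inequality over $A$ and then Theorem 1(b). □

## 8 Limitations

The exponents match only up to constants, which we have not optimized. The upper bound requires the growth condition (H2), although Lemma 5 holds on every connected bounded-degree graph with periodic layers as in (H1).

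We give no matching lower bound for parameters off the support that violate (3). Without the random layer, the lower bound needs both (3) and isolation, and the upper bound loses a factor $3^{|A|}$.

All statements concern second moments at initialization in noiseless CZ circuits. They imply neither convergence of training nor hardness of classical simulation.

## References

[1] Y. Peng, X. Li, S. Y.-C. Chen, K. Zhang, Z. Liang, Y. Wang, and Y. Du. TITAN: A trajectory-informed technique for adaptive parameter freezing in large-scale VQE. *NeurIPS*, 2025. arXiv:2509.15193.

[2] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven. Barren plateaus in quantum neural network training landscapes. *Nature Communications*, 9:4812, 2018.

[3] K. Zhang, L. Liu, M.-H. Hsieh, and D. Tao. Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits. *NeurIPS*, 2022.

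[4] Y. Wang, B. Qi, C. Ferrie, and D. Dong. Trainability enhancement of parameterized quantum circuits via reduced-domain parameter initialization. arXiv:2302.06858, 2023.

[5] X. Shi and Y. Shang. Avoiding barren plateaus via Gaussian mixture model. arXiv:2402.13501, 2024.

[6] C.-Y. Park, M. Kang, and J. Huh. Hardware-efficient ansatz without barren plateaus in any depth. arXiv:2403.04844, 2024.

[7] H. Mhiri, R. Puig, S. Lerch, M. S. Rudolph, T. Chotibut, S. Thanasilp, and Z. Holmes. A unifying account of warm start guarantees for patches of quantum landscapes. arXiv:2502.07889, 2025.

[8] A. Kulshrestha, R. Puig, D. García-Martín, L. Cincio, I. Safro, Z. Holmes, and M. Cerezo. Exponentially many initializations to avoid barren plateaus. arXiv:2606.18515, 2026.

[9] M. Cerezo, A. Sone, T. Volkoff, L. Cincio, and P. J. Coles. Cost function dependent barren plateaus in shallow parametrized quantum circuits. *Nature Communications*, 12:1791, 2021.

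[10] J. Napp. Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze. arXiv:2203.06174, 2022.

[11] A. Letcher, S. Woerner, and C. Zoufal. Tight and efficient gradient bounds for parameterized quantum circuits. arXiv:2309.12681, 2023.

[12] A. W. Harrow and R. A. Low. Random quantum circuits are approximate 2-designs. *Communications in Mathematical Physics*, 291:257–302, 2009.

[13] N. A. Nemkov, E. O. Kiktenko, and A. K. Fedorov. Fourier expansion in variational quantum algorithms. *Physical Review A*, 108:032406, 2023.

[14] A. Nahum, S. Vijay, and J. Haah. Operator spreading in random unitary circuits. *Physical Review X*, 8:021014, 2018.

[15] Á. Timár. Boundary-connectivity via graph theory. *Proceedings of the American Mathematical Society*, 141:475–480, 2013.

[16] A. Anshu, I. Arad, and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. *Physical Review B*, 93:205142, 2016.

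[17] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18:1149–1178, 1989.
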